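# Riemannian Gaussian distributions on Riemannian homogeneous spaces: Exponential model complexity under bounded geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2024) proved that the location of a Riemannian Gaussian distribution on a homogeneous space, when confined to a bounded set, can be estimated at the root-$n$ rate up to a logarithm. That paper asks how the constant in the rate, called the model complexity, depends on the geometry. We show that it can be exponential in the dimension $m$, even when all sectional curvatures lie in $[-1,1]$ and the injectivity radius is at least $\pi$. Fix $\beta>0$, take the density proportional to $e^{-\beta d^2(x,\alpha)}$, and let $\alpha$ lie in a known unit ball. On an explicit solvable Lie group, $\exp\{m/\beta+O(\sqrt m)\}$ observations are necessary and sufficient to reach expected error $1/10$. Exponentially many are also necessary for suitable left-invariant metrics on the compact group $\mathrm{SU}(2)^{m/3}$.

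We also bound how bad the situation can be. On every homogeneous space with sectional curvatures at least $-1$, the maximum likelihood estimator reaches the same accuracy with $\exp\{2m/\beta+O(\sqrt m)\}$ observations. If in addition the space is symmetric, or its curvature does not change sign, then $O(m^3\log m)$ observations suffice. The worst-case exponent is thus determined up to a factor of two.

## 1 Introduction

Directions, frames, subspaces and covariance matrices are all points of Riemannian homogeneous spaces. A basic noise model for such data is the Riemannian Gaussian distribution
$$
f(x;\alpha)=Z^{-1}e^{-\beta d^2(x,\alpha)},\qquad x\in\mathcal M,
$$
where $d$ is the geodesic distance (Said et al., 2018; Said, 2021). Homogeneity makes $Z$ independent of $\alpha$, so the maximum likelihood estimator (MLE) is the sample Fréchet mean. For this reason, general homogeneous spaces now serve as a setting for parametric modeling (Chen, 2024; Chen et al., 2026).

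Chen (2024) showed that on any such space the MLE over a bounded ball has error at most $C\log n/\sqrt n$ with high probability for large $n$. The constant $C$ comes from a compactness argument and is not explicit. For von Mises–Fisher distributions on the $m$-sphere, the same paper finds the optimal rate $m/\sqrt n$ up to logarithms, and it leaves the model complexity on other spaces open. One might hope that $C$ is always polynomial in $m$ once the curvature and the injectivity radius are controlled.

We show that this fails, and we determine how badly it can fail. Let $n_*(\mathcal M,\beta)$ be the number of observations needed to estimate a location in a known unit ball with expected error $1/10$. For fixed $\beta$ and $m\to\infty$, our results are as follows.

- First, there is a noncompact homogeneous space with sectional curvatures in $[-1,1]$ and injectivity radius at least $\pi$ on which $\log n_*=m/\beta+O(\sqrt m)$. If the location is unrestricted, then $e^{o(m)}$ observations give the same minimax risk, to first order, as a single observation (Theorem 4.2 and Corollary 5.1).
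- Second, compactness and simple connectivity do not help. Under the same geometric bounds, $n_*\ge e^{cm}$ for a left-invariant metric on $\mathrm{SU}(2)^{m/3}$, where $c>0$ depends only on $\beta$ (Theorem 4.3).
- Finally, every homogeneous space with sectional curvatures at least $-1$ has $\log n_*\le 2m/\beta+O(\sqrt m)$. Among these spaces, the symmetric ones and those whose curvature has one sign have $n_*=O(m^3\log m)$ (Theorem 3.2 and Corollary 5.1).

The lower bounds come from isometries that move the location by a unit distance but move a typical observation by an exponentially small distance. The upper bounds come from a quantitative identifiability inequality, which requires no information about the cut locus.

The closest finite-sample results concern Fréchet means of general distributions. In nonpositive curvature, the mean squared error is at most a constant times the variance divided by $n$. Related bounds hold under a positive upper curvature bound when the support is restricted (Le Gouic et al., 2023; Brunel and Serres, 2025; Boukhateb et al., 2026). Other bounds assume a growth condition on the Fréchet function (Schötz, 2019; Ahidar-Coutrix et al., 2020). None of these gives an explicit constant for a Gaussian on a space with curvature of both signs.

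In the other direction, Fréchet means can converge slowly for specially chosen distributions (Eltzner and Huckemann, 2019), and they are hard to estimate near distributions whose mean is not unique (Hundrieser et al., 2024). Our lower bounds hold in a fully specified Gaussian model and apply to every estimator.

Our noncompact example is a higher-dimensional version of Sol geometry. Its mechanism has a qualitative precedent in Brownian motion on Sol-type groups, where a vertical drift leaves only one horizontal coordinate visible at infinity (Brofferio et al., 2012). The compact example uses the transient growth of nonnormal matrices (Trefethen and Embree, 2005) and the group contraction of İnönü and Wigner (1953).

### 1.1 Organization

Section 2 collects the geometric tools and defines the statistical problem. Section 3 bounds the risk of the MLE. Section 4 constructs the two examples, and Section 5 compares the resulting sample sizes. Section 6 lists open questions. Technical lemmas are proved in the Appendix.

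## 2 Preliminary

All manifolds are connected. Unless stated otherwise, $c$ and $C$ denote positive universal constants that may change from line to line.

### 2.1 Differential geometry

Let $\kappa\in\{0,1\}$, and put $s_0(r)=r$ and $s_1(r)=\sinh r$. Consider a complete manifold of dimension at most $m$ whose sectional curvatures satisfy $\sec\ge-\kappa$. For a point $b$, define
$$
u_b=\tfrac12d^2(\cdot,b),\qquad G_b=m+(m-1)\kappa\, d(\cdot,b).
$$
The function $u_b$ is locally Lipschitz, and $\nabla u_b(x)=-\mathrm{Log}_x b$ for almost every $x$. Besides the Bishop–Gromov volume comparison, we use three classical facts (Cheeger and Ebin, 1975; Petersen, 2006).

**Laplacian comparison.** We have $\Delta u_b\le G_b$ in the sense of distributions. That is, for every nonnegative Lipschitz function $\eta$ with compact support,
$$
-\int\langle\nabla\eta,\nabla u_b\rangle\,d\mathrm{vol}\le\int\eta\, G_b\,d\mathrm{vol}.\tag{2.1}
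$$

**Toponogov's hinge comparison.** The exponential map of the model space of curvature $-\kappa$ has Lipschitz constant $s_\kappa(r)/r$ on the ball of radius $r$. Hence, for almost every $x$ within distance $r$ of both $b$ and $b'$,
$$
d(b,b')\le\frac{s_\kappa(r)}{r}\,\bigl|\nabla u_b(x)-\nabla u_{b'}(x)\bigr|.\tag{2.2}
$$

**Klingenberg's lemma.** If $\sec\le1$ and $\mathrm{inj}(x)<\pi$, then there is a geodesic loop at $x$ of length $2\,\mathrm{inj}(x)$.

Both of our examples start from a standard family of solvable groups. For a real $N\times N$ matrix $A$, let $\mathcal M_A$ be $\mathbb R\times\mathbb R^N$ with the metric
$$
dt^2+|e^{-tA}dw|^2.
$$
Its volume element is $e^{-t\operatorname{tr}A}dt\,dw$. We call $t$ the height and write $o=(0,0)$. If $e^{TA}=I$, then $\mathcal M_{A,T}$ denotes the quotient in which $t$ is taken modulo $T$.

**Proposition 2.1.** *The spaces $\mathcal M_A$ and $\mathcal M_{A,T}$ have the following properties.*

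1. *The maps $(t,w)\mapsto(t+t',w'+e^{t'A}w)$ and $(t,w)\mapsto(t,-w)$ are isometries. In particular, both spaces are homogeneous.*
2. *We have $|\sec|\le3\|A\|^2$. If $A$ is symmetric, then $|\sec|\le\|A\|^2$.*
3. *There is no nontrivial geodesic loop in $\mathcal M_A$. Every such loop in $\mathcal M_{A,T}$ has length at least $T$.*
4. *If $\|A\|\le1$, then $|w|\le e^{d(o,(t,w))}-1$.*

### 2.2 Riemannian Gaussian distributions

**Condition 2.2.** $\mathcal M$ is a Riemannian homogeneous space of dimension $m\ge2$ with $\sec\ge-1$, and $0<\beta\le m$.

The curvature of a homogeneous space is bounded, so the curvature condition only fixes the unit of length. Write $P_\alpha$ for the distribution with density $f(\cdot;\alpha)$, and $\mathbb E_\alpha$ for its expectation. The Hellinger distance between two such distributions is
$$
d_h(\alpha,\alpha')=\bigl\|\sqrt{f(\cdot;\alpha)}-\sqrt{f(\cdot;\alpha')}\bigr\|_{L^2}.
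$$

Let $\mathcal X$ be a closed geodesic ball of radius one. For $n$ independent observations $x_1,\dots,x_n$ from $P_\alpha$, define
$$
\mathcal R_n=\inf_{\hat\alpha}\sup_{\alpha\in\mathcal X}\mathbb E_\alpha\, d(\hat\alpha,\alpha),\qquad n_*(\mathcal M,\beta)=\min\{n:\mathcal R_n\le1/10\}.
$$
We write $\mathcal R_n^{\mathcal M}$ for the minimax risk when $\alpha$ ranges over all of $\mathcal M$. Finally, put
$$
L_\kappa=\frac{(m-1)\kappa}{2\beta}+2\sqrt{\frac m\beta},\qquad L=L_1,\qquad \delta_n=\sqrt{\frac{m\log(2n)}{n}}.
$$
By Lemma B.2, $L_\kappa$ bounds the typical distance between an observation and the location when $\sec\ge-\kappa$.

## 3 Maximum likelihood estimation

### 3.1 Identifiability

Two Gaussians are close only if $u_{\alpha'}-u_\alpha$ is small at most observations. By (2.2), the gradient of this function cannot be too small, so the function would have to oscillate rapidly. The Laplacian comparison limits how much it can oscillate.

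**Theorem 3.1.** *Let $\mathcal M$ be a homogeneous space of dimension at most $m$, where $m\ge2$, with $\sec\ge-\kappa$ and $\kappa\in\{0,1\}$. For every $\beta>0$ and all $\alpha,\alpha'$ at distance $\rho$,*
$$
d_h(\alpha,\alpha')\ge\frac{\rho^2}{100\,s_\kappa^2(L_\kappa+\rho)}.
$$

*Proof.* Assume $\rho>0$. Put $D=u_{\alpha'}-u_\alpha$, $d=d(\cdot,\alpha)$ and $d'=d(\cdot,\alpha')$. For $\delta>0$, choose a smooth nondecreasing function $\chi:\mathbb R\to[0,1]$ with bounded derivative and with $\chi'\ge1/(3\delta)$ on $[-\delta,\delta]$.

Apply Lemma B.1 first with $(\zeta,b)=(\chi(D),\alpha)$ and then with $(\zeta,b)=(1-\chi(D),\alpha')$. This gives
$$
\begin{aligned}
-\mathbb E_\alpha\bigl[\chi'(D)\langle\nabla D,\nabla u_\alpha\rangle\bigr]&\le\mathbb E_\alpha G_\alpha,\\
\mathbb E_\alpha\bigl[\chi'(D)\langle\nabla D,\nabla u_{\alpha'}\rangle\bigr]&\le\mathbb E_\alpha\bigl[G_{\alpha'}+2\beta dd'\bigr].
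\end{aligned}
$$
We have $d'\le d+\rho$, $m\le\beta L_\kappa^2$ and $(m-1)\kappa\le2\beta L_\kappa$. Lemma B.2 gives $\mathbb E_\alpha d^2\le L_\kappa^2$. Adding the two inequalities therefore yields
$$
\mathbb E_\alpha\bigl[\chi'(D)|\nabla D|^2\bigr]\le8\beta(L_\kappa+\rho)^2.
$$

On the set $\{d\le L_\kappa\}$, inequality (2.2) gives $|\nabla D|\ge\rho(L_\kappa+\rho)/s_\kappa(L_\kappa+\rho)$ almost everywhere. Hence
$$
P_\alpha\bigl(|D|\le\delta,\ d\le L_\kappa\bigr)\le\frac{24\beta\delta\, s_\kappa^2(L_\kappa+\rho)}{\rho^2}.
$$
Choose $\delta$ so that $\beta\delta=\rho^2/\{48s_\kappa^2(L_\kappa+\rho)\}$, which is at most $1/48$. The last probability is then at most $1/2$. Since $P_\alpha(d>L_\kappa)\le1/4$ by Lemma B.2, we obtain $P_\alpha(|D|>\delta)\ge1/4$.

The two densities have the same normalizing constant, so
$$
d_h^2(\alpha,\alpha')=\mathbb E_\alpha\bigl(1-e^{-\beta D}\bigr)^2\ge\tfrac14\bigl(1-e^{-\beta\delta}\bigr)^2.
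$$
The theorem follows because $1-e^{-\beta\delta}\ge0.98\,\beta\delta$. ∎

### 3.2 Parameter estimation

Let $\hat\alpha^{\rm MLE}$ be a measurable minimizer of $\sum_i d^2(x_i,\alpha)$ over $\mathcal X$. It does not depend on $\beta$, so the bounds below also hold when $\beta$ is unknown.

We say that $\mathcal M$ is *split* if it is the product of a homogeneous Hadamard manifold and a homogeneous space with $\sec\ge0$. Either factor may be a point. All symmetric spaces are split (Wolf, 2011, Section 8.3). So are all homogeneous spaces with $\sec\le0$, since each is the product of a Hadamard manifold and a flat torus (Wolf, 1964).

**Theorem 3.2.** *Assume Condition 2.2. For all $n\ge1$ and $\alpha\in\mathcal X$, the risk $\mathbb E_\alpha d(\hat\alpha^{\rm MLE},\alpha)$ is at most*

1. *$Ce^{L}\delta_n^{1/2}$ in general;*
2. *$C(m/\beta)^{1/2}\delta_n^{1/2}$ if $\mathcal M$ is split;*
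3. *$C(m/\beta)\,\delta_n$ if $\mathcal M$ is split, $\mathrm{inj}(\mathcal M)\ge1$, and every geodesic is an orbit of a one-parameter group of isometries.*

*Proof.* By Lemma B.3, it suffices to bound $d_h(\alpha,\alpha')$ from below when $0<\rho=d(\alpha,\alpha')\le2$. The three claims require the lower bounds $ce^{-2L}\rho^2$, $c\beta\rho^2/m$ and $c\beta\rho/m$, respectively. The first is Theorem 3.1 with $\kappa=1$.

On a product, the Gaussian is a product measure, so $d_h$ is at least the Hellinger distance in either factor. In one of the factors, the two locations are at a distance $\rho_1\ge\rho/\sqrt2$. If that factor has $\sec\ge0$, we apply Theorem 3.1 with $\kappa=0$ and use $L_0+2\le4\sqrt{m/\beta}$. If it is Hadamard, the midpoint $b$ of the two locations satisfies, within that factor,
$$
\tfrac12d^2(x,\alpha)+\tfrac12d^2(x,\alpha')\ge d^2(x,b)+\rho_1^2/4.
$$
The Hellinger affinity is then at most $e^{-\beta\rho_1^2/4}$. Thus $d_h^2\ge\min\{1,\beta\rho_1^2/4\}$, which implies $d_h\ge\beta\rho_1^2/(4m)$. This proves the second lower bound.

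For the third, we may assume $\rho<1/2$. Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=\alpha$ and $\gamma(\rho)=\alpha'$, and put $k=\lfloor1/\rho\rfloor$. Then $d(\alpha,\gamma(k\rho))=k\rho\in[1/2,1]$. The pairs $(\gamma(j\rho),\gamma((j+1)\rho))$ are all congruent, so
$$
k\,d_h(\alpha,\alpha')\ge d_h(\alpha,\gamma(k\rho))\ge c\beta/m.
$$
Since $k\le1/\rho$, the third lower bound follows. ∎

**Remark 3.3.** Under Condition 2.2, part 3 applies to every symmetric space and every compact normal homogeneous space whose injectivity radius is at least one. This includes reducible and non-simply connected symmetric spaces, as well as Stiefel manifolds with a normal metric.

## 4 Minimax lower bounds

### 4.1 Minimax framework

We use Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2). The total variation distance between $P_\alpha^n$ and $P_{\alpha'}^n$ is at most $\sqrt n\,d_h(\alpha,\alpha')$. Hence, on any parameter set containing $\alpha$ and $\alpha'$, the minimax risk is at least
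$$
\tfrac12d(\alpha,\alpha')\bigl\{1-\sqrt n\,d_h(\alpha,\alpha')\bigr\}.\tag{4.1}
$$

This already shows that the power $n^{-1/4}$ in parts 1 and 2 of Theorem 3.2 cannot be improved uniformly in $\mathcal M$. On the product of $\mathbb R^{m-1}$ and a circle of length $2\rho$, two antipodal locations have $d_h\le e^{\beta\rho^2/2}-1$. Taking $\beta\rho^2=1/(2\sqrt n)$ gives $\mathcal R_n\ge c\beta^{-1/2}n^{-1/4}$ whenever $\rho\le1$.

That example has a small injectivity radius. The following estimate produces hard pairs without one.

**Proposition 4.1.** *Let $K$ be a Killing field on a homogeneous space, with flow $F_s$. Then*
$$
d_h(F_s\alpha,F_{s'}\alpha)\le|s-s'|\,\varepsilon_K,\qquad\text{where}\quad\varepsilon_K^2=\beta^2\,\mathbb E_\alpha\bigl[d^2(x,\alpha)|K(x)|^2\bigr].
$$

*Proof.* Let $\psi=\sqrt{f(\cdot;\alpha)}$. The square root of the density of $P_{F_s\alpha}$ is $\psi\circ F_{-s}$. For each $x$, the function $s\mapsto\psi(F_{-s}x)$ is locally Lipschitz. Its derivative is bounded in absolute value by the value of $\beta\, d(\cdot,\alpha)|K|\psi$ at $F_{-s}x$. We integrate in $s$, apply Minkowski's inequality, and use that $F_s$ preserves volume. ∎

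We therefore look for a Killing field that has unit length at $\alpha$ and is very short where the observations fall. Rapid volume growth can push the observations to a distance of order $m/\beta$ from $\alpha$. Over such a distance, a Killing field can shrink exponentially while the curvature stays bounded.

### 4.2 A noncompact homogeneous space

Let $\mathcal S_m=\mathcal M_A$, where $A=\mathrm{diag}(1,\dots,1,-1)$ has size $m-1$. Writing $w=(z,y)\in\mathbb R^{m-2}\times\mathbb R$, the metric is
$$
dt^2+e^{-2t}|dz|^2+e^{2t}dy^2.
$$
By Proposition 2.1 and Klingenberg's lemma, $|\sec|\le1$ and $\mathrm{inj}(\mathcal S_m)\ge\pi$. The $z$ directions drive the observations to a height of about $-m/(2\beta)$, where the Killing field $\partial_y$ has length about $e^{-m/(2\beta)}$.

**Theorem 4.2.** *Let $m\ge9$ and $0<\beta\le m$. On $\mathcal S_m$, for every $n\ge1$,*
$$
c\min\Bigl\{1,\ \frac{e^{(m-3)/(2\beta)}}{m^{3/2}\sqrt n}\Bigr\}\le\mathcal R_n\le C\,e^{(m-1)/(2\beta)+2\sqrt{m/\beta}}\sqrt{\frac{m\log(2n)}n}.\tag{4.2}
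$$
*The MLE satisfies the upper bound. Moreover, $n_*(\mathcal S_m,\beta)\ge cm^{-3}e^{(m-3)/\beta}$. For an unrestricted location,*
$$
\Bigl(1-\frac1m\Bigr)\Bigl\{\frac{m-3}{2\beta}-\frac12\log(Cm^5n)\Bigr\}\le\mathcal R_n^{\mathcal S_m}\le\frac{m-1}{2\beta}+2\sqrt{\frac m\beta},\tag{4.3}
$$
*and the estimator $\hat\alpha=x_1$ satisfies this upper bound.*

*Proof.* **Lower bounds.** Center $\mathcal X$ at $o$ and let $\alpha_\pm=(0,0,\pm y)$ with $y>0$. These points lie in $\mathcal X$ when $y\le1$. The projection onto the hyperbolic $(t,y)$ plane is 1-Lipschitz, so $d(\alpha_+,\alpha_-)\ge2\operatorname{arsinh}y$. Proposition 4.1 and Lemma C.1 give
$$
d_h(\alpha_+,\alpha_-)\le2y\varepsilon,\qquad\text{where}\quad\varepsilon^2=Cm^3e^{-(m-3)/\beta}.
$$
By (4.1), the minimax risk is at least $(1-2y\varepsilon\sqrt n)\operatorname{arsinh}y$.

The choice $y=\min\{1,1/(4\varepsilon\sqrt n)\}$ proves the lower bound in (4.2). It also shows that $\mathcal R_n>0.4$ whenever $n\le1/(16\varepsilon^2)$, which gives the bound on $n_*$. For (4.3), take $y=1/(2m\varepsilon\sqrt n)$ and use $\operatorname{arsinh}y\ge\log(2y)$.

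**Upper bounds.** The upper bound in (4.3) follows from Lemma B.2. For (4.2), by Lemma B.3 and homogeneity, it suffices to prove that
$$
d_h(o,\alpha')\ge ce^{-L}d(o,\alpha')\qquad\text{when }d(o,\alpha')\le2.
$$
Write $\alpha'=(t',w')$. Then $|t'|\le2$, $|w'|\le e^2$ and $d(o,\alpha')\le|t'|+|w'|$.

If $(t,w)$ has law $P_o$, then $(t+t',w'+e^{t'A}w)$ has law $P_{\alpha'}$. The law of $w$ is symmetric. With probability at least $3/4$, we have both $|t|\le L$ and $|w|\le e^L$. We use the inequality $|\mathbb E_{\alpha'}\varphi-\mathbb E_o\varphi|\le2d_h(o,\alpha')$, valid for $|\varphi|\le1$, with two test functions.

The first is $t/(L+2)$ truncated to $[-1,1]$. It is monotone in $t$, so its mean changes by at least $3|t'|/\{4(L+2)\}$.

The second, used when $w'\ne0$, is $\sin(\langle w,e\rangle/Y)$ with $e=w'/|w'|$ and $Y=2e^{L+2}$. By symmetry, its mean under $P_o$ is zero, and its mean under $P_{\alpha'}$ is
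$$
\sin\Bigl(\frac{|w'|}Y\Bigr)\,\mathbb E_o\cos\Bigl(\frac{\langle e^{t'A}w,e\rangle}Y\Bigr)\ge\frac{|w'|}{2Y}\Bigl(\frac34\cdot\frac78-\frac14\Bigr).
$$
Together, the two estimates give $d_h(o,\alpha')\ge ce^{-L}(|t'|+|w'|)$. ∎

### 4.3 A compact homogeneous space

On $\mathcal S_m$, the observations drift in one direction because the group is not unimodular. Compact groups are unimodular, so we need a Killing field that shrinks in both directions of the height. We obtain one from a matrix $A$ that generates a periodic flow but is far from normal.

**Theorem 4.3.** *For every $\beta>0$ there are $c_\beta>0$ and $p_\beta$ with the following property. For each integer $p\ge p_\beta$, the group $\mathrm{SU}(2)^p$, of dimension $m=3p$, has a left-invariant metric with $|\sec|\le1$ and injectivity radius at least $\pi$ such that*
$$
\mathcal R_n\ge1/4\qquad\text{for all }n\le e^{c_\beta m}.
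$$

*Proof.* In this proof, constants may depend on $\beta$.

**Step 1: a periodic model.** Put $k=2p-1$, $N=2p$ and
$$
\omega=\frac{\min\{1,\sqrt\beta\}}{4k},\qquad A_0=\omega\begin{pmatrix}0&-2\\ 1/2&0\end{pmatrix},\qquad e^{tA_0}=\begin{pmatrix}\cos\omega t&-2\sin\omega t\\ \frac12\sin\omega t&\cos\omega t\end{pmatrix}.
$$
Identify $\mathbb R^N$ isometrically with the space of symmetric tensors in $(\mathbb R^2)^{\otimes k}$. Define $A$ by letting $e^{tA}$ be the restriction of $(e^{tA_0})^{\otimes k}$ to this space. Then $\|A\|\le2k\omega\le1/2$.

The eigenvalues of $A$ are $\pm i\omega_j$, where $\omega_j=(2j-1)\omega$ for $1\le j\le p$. Thus $e^{TA}=I$ for $T=4\pi/\omega$. The unit vector $\xi=e_1^{\otimes k}$ satisfies
$$
|e^{-tA}\xi|^2=\bigl(1-\tfrac34\sin^2\omega t\bigr)^k.\tag{4.4}
$$
This is the squared length, at height $t$, of the Killing field $K$ that translates $w$ along $\xi$. Lemma C.3 shows that $\varepsilon_K\le e^{-cp}$ at the point $o$ of $\mathcal M_{A,T}$, for large $p$.

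Let $\alpha_\pm=(0,\pm0.9\,\xi)$. Propositions 2.1 and 4.1 give
$$
d(o,\alpha_\pm)<1,\qquad d(\alpha_+,\alpha_-)>1,\qquad d_h(\alpha_+,\alpha_-)<2e^{-cp},\tag{4.5}
$$
where the middle inequality uses $\log2.8>1$.

These inequalities remain true on $\mathcal N=\mathcal M_{A,T}\times\mathbb R^{p-1}$, with the three points placed at the origin of the second factor. The space $\mathcal N$ has $|\sec|\le3/4$, and it has no nontrivial geodesic loop of length at most $2\pi$.

**Step 2: approximation by compact groups.** We keep $p$ fixed. Choose a real linear isomorphism $Q:\mathbb C^p\to\mathbb R^N$ with $AQ=Q\,\mathrm{diag}(i\omega_j)$, and write $w=Qz$. Denote the coordinates on $\mathbb R^{p-1}$ by $v_2,\dots,v_p$, and set $v_1=0$.

Regard $\mathrm{SU}(2)$ as the group of unit quaternions. For $R>0$, define $\Phi_R:\mathcal N\to\mathrm{SU}(2)^p$ by
$$
q_j=\exp\Bigl(\frac{z_j\mathbf j}{2R}\Bigr)\exp\Bigl(\frac{\mathbf i\theta_j}2\Bigr),\qquad\theta_j=\omega_jt+\frac{v_j}R.
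$$
When $|z_j|<\pi R$, the quaternion $q_j$ determines $z_j$ and $\theta_j$ modulo $4\pi$, and it does so smoothly. Hence $\Phi_R$ is an embedding on the set where all $|z_j|<\pi R$ and all $|v_j|<2\pi R$. These sets exhaust $\mathcal N$ as $R\to\infty$.

Define left-invariant one-forms $\mu_j$ (real) and $\nu_j$ (complex) by
$$
q_j^{-1}dq_j=\tfrac12\bigl(\mathbf i\mu_j+R^{-1}\nu_j\mathbf j\bigr).
$$
On compact subsets of $\mathcal N$, and together with all derivatives,
$$
\Phi_R^*\mu_j=d\theta_j+O(R^{-2}),\qquad\Phi_R^*\nu_j=e^{-i\omega_jt}dz_j+O(R^{-1}).
$$
Consider the left-invariant metric
$$
g_R=\frac{\mu_1^2}{\omega^2}+R^2\sum_{j=2}^p\bigl(\mu_j-(2j-1)\mu_1\bigr)^2+|Q(\nu_1,\dots,\nu_p)|^2.
$$
Then $\Phi_R^*g_R$ converges smoothly on compact sets to $dt^2+|dv|^2+|e^{-tA}dw|^2$, which is the metric of $\mathcal N$.

**Step 3: passing to large $R$.** The curvature tensors at the base point converge. By homogeneity, $g_R$ has $|\sec|\le1$ for large $R$.

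Suppose its injectivity radius were below $\pi$ along a sequence $R\to\infty$. Klingenberg's lemma would give geodesic loops at the base point of length below $2\pi$. Smooth convergence bounds these lengths away from zero. A subsequence would then converge to a nontrivial geodesic loop in $\mathcal N$ of length at most $2\pi$, which is impossible.

Since $\mathcal N$ is complete, distances and volume densities converge locally uniformly, and each ball of fixed radius about the base point eventually lies in the image of a fixed compact set. By volume comparison, the Gaussian integrals outside large balls are small uniformly in $R$. Therefore the normalizing constants and the Hellinger affinities converge.

It follows that the strict inequalities (4.5) hold for $\Phi_R(o)$ and $\Phi_R(\alpha_\pm)$ when $R$ is large. Inequality (4.1) now gives $\mathcal R_n\ge1/4$ for all $n\le e^{2cp}/16$. ∎

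## 5 Model complexity on homogeneous spaces

We now compare the sample sizes required by the preceding bounds. Let $\mathcal H_m$ be the class of $m$-dimensional homogeneous spaces with $|\sec|\le1$ and injectivity radius at least $\pi$.

**Corollary 5.1.** *Fix $\beta>0$ and let $m\to\infty$. The following hold, with implied constants depending only on $\beta$.*

1. *The worst case over $\mathcal H_m$ satisfies*
$$
\frac m\beta-O(\log m)\le\sup_{\mathcal M\in\mathcal H_m}\log n_*(\mathcal M,\beta)\le\frac{2m}\beta+O(\sqrt m).
$$
*The upper bound holds on every homogeneous space with $\sec\ge-1$.*
2. *We have $\log n_*(\mathcal S_m,\beta)=m/\beta+O(\sqrt m)$.*
3. *Every split space with $\sec\ge-1$ has $n_*(\mathcal M,\beta)=O(m^3\log m)$.*
4. *If $\log n=o(m)$, then both $\mathcal R_n^{\mathcal S_m}$ and $\sup_{\mathcal M\in\mathcal H_m}\mathcal R_n^{\mathcal M}$ equal $(1+o(1))\,m/(2\beta)$.*

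*Proof.* By Theorems 3.2 and 4.2, the risk is at most $1/10$ once $n/\log(2n)$ exceeds $Cme^{4L}$ in general, $Cme^{2L}$ on $\mathcal S_m$, and $Cm^3/\beta^2$ on a split space. This proves the upper bounds in parts 1–3. The lower bounds follow from Theorem 4.2. Part 4 follows from (4.3), because the estimator $x_1$ has risk at most $L$ on every space in $\mathcal H_m$. ∎

**Remark 5.2.** The same separation occurs in a fixed dimension when the noise is large. As $\beta\to0$, we have $n_*(\mathcal S_9,\beta)\ge ce^{6/\beta}$. Every nine-dimensional symmetric space with $\sec\ge-1$ has $n_*=O(\beta^{-2}\log(1/\beta))$.

## 6 Conclusion

For the Gaussian model, the root-$n$ theory of Chen (2024) covers symmetric and general homogeneous spaces alike, but the required sample sizes can be very different. At a fixed $\beta$ and with $\sec\ge-1$, they are polynomial in the dimension on symmetric spaces. On homogeneous spaces of bounded geometry they can be exponential, and they are never worse than exponential. Three questions remain open.

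- We have not closed the factor of two in Corollary 5.1. We do not know whether $\mathcal S_m$ has the largest possible exponent.
- Our compact construction gives no bound on the diameter. Can an exponential sample size occur when the diameter is polynomial in $m$?
- We do not claim that the powers of $m$ in Theorem 3.2 are optimal. What is the worst case among nonnegatively curved homogeneous spaces of bounded geometry?

# Appendix

## A Proof of Proposition 2.1

Part 1 follows by substitution.

For part 2, it suffices to compute at height zero. Put $g_t=e^{-tA^\top}e^{-tA}$ and $S=(A+A^\top)/2$. Then $g_0'=-2S$ and $g_0''=2(A^\top S+SA)$. The level sets of $t$ are flat and have a parallel second fundamental form. By the Gauss and Codazzi equations, the curvature operator is block diagonal. On horizontal two-vectors it equals $-\Lambda^2S$. On two-vectors of the form $\partial_t\wedge X$ it equals
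$$
-\tfrac12g_0''+\tfrac14(g_0')^2=S^2-A^\top S-SA.
$$
Both curvature bounds follow.

For part 3, the momentum $\eta=g_t\dot w$ is constant along a geodesic. If $\eta\ne0$, then $\langle\eta,\dot w\rangle=\langle\eta,g_t^{-1}\eta\rangle>0$, so $w$ never returns to its initial value. If $\eta=0$, then $w$ is constant and $t$ is an affine function of time.

For part 4, a unit-speed path from $o$ in $\mathcal M_A$ satisfies $|\dot w(s)|\le e^{|t(s)|}\le e^s$. We integrate this inequality. On $\mathcal M_{A,T}$, we first lift the path. ∎

## B Technical lemmas for Section 3

In the first two lemmas, $\mathcal M$, $m$, $\kappa$ and $\beta$ are as in Theorem 3.1, and $d=d(\cdot,\alpha)$.

**Lemma B.1.** *Let $\zeta\ge0$ be locally Lipschitz, with $\zeta$ and $|\nabla\zeta|$ of at most polynomial growth. For every $b\in\mathcal M$,*
$$
-\mathbb E_\alpha\langle\nabla\zeta,\nabla u_b\rangle\le\mathbb E_\alpha\bigl[\zeta\,\bigl(G_b-2\beta\langle\nabla u_\alpha,\nabla u_b\rangle\bigr)\bigr].
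$$

*Proof.* The density $f=f(\cdot;\alpha)$ satisfies $\nabla f=-2\beta f\nabla u_\alpha$ almost everywhere. Apply (2.1) to $\eta=\zeta f\min\{1,(r-d)_+\}$ and let $r\to\infty$. Volumes grow at most exponentially, so dominated convergence applies. ∎

**Lemma B.2.** *We have $\mathbb E_\alpha d^3\le L_\kappa^3$ and $P_\alpha(d>L_\kappa)\le1/4$.*

*Proof.* With $b=\alpha$, Lemma B.1 reads
$$
\mathbb E_\alpha\bigl[\zeta(2\beta d^2-G_\alpha)\bigr]\le\mathbb E_\alpha\langle\nabla\zeta,\nabla u_\alpha\rangle.
$$
Take $\zeta=d$ and put $r_1=(\mathbb E_\alpha d^3)^{1/3}$. Hölder's inequality gives $2\beta r_1^2\le m+1+(m-1)\kappa r_1$. Hence
$$
r_1\le\frac{(m-1)\kappa}{2\beta}+\sqrt{\frac{m+1}{2\beta}}\le L_\kappa.
$$

Next, put $r_0=(m-1)\kappa/(2\beta)+\sqrt{m/(2\beta)}$ and take $\zeta=(1-r_0/d)_+$. Where $d\ge r_0$, we have $G_\alpha\le2\beta r_0d$ and $\langle\nabla\zeta,\nabla u_\alpha\rangle\le1$. Therefore
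$$
2\beta\,\mathbb E_\alpha(d-r_0)_+^2\le1.
$$
Since $L_\kappa-r_0\ge\sqrt{2/\beta}$, Markov's inequality completes the proof. ∎

The next lemma is a version of the standard likelihood argument on a finite net; compare Barron and Cover (1991).

**Lemma B.3.** *Assume Condition 2.2. Let $j\in\{1,2\}$ and $0<\eta\le1$, and suppose that $d_h\ge\eta\,d^j$ on $\mathcal X\times\mathcal X$. Then, for all $\alpha\in\mathcal X$,*
$$
\mathbb E_\alpha d(\hat\alpha^{\rm MLE},\alpha)\le C(\delta_n/\eta)^{1/j}.
$$

*Proof.* Let $\mathcal V$ be a maximal $1/n$-separated subset of $\mathcal X$. The open balls of radius $1/(2n)$ about its points are disjoint and lie in a ball of radius $3/2$. Homogeneity and the Bishop–Gromov inequality give $|\mathcal V|\le(5n)^m$.

Let $\hat b\in\mathcal V$ be a point nearest to $\hat\alpha^{\rm MLE}$, and let $\ell(b)=-\beta\sum_id^2(x_i,b)$. Since $\ell(\hat\alpha^{\rm MLE})\ge\ell(\alpha)$,
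$$
\mathbb E_\alpha\bigl[\ell(\alpha)-\ell(\hat b)\bigr]\le\frac{2\beta}n\sum_{i=1}^n\mathbb E_\alpha\bigl[d(x_i,\alpha)+2\bigr]\le2\beta(L+2)\le10m.
$$
For each fixed $b$,
$$
\mathbb E_\alpha e^{\{\ell(b)-\ell(\alpha)\}/2}=\bigl(1-\tfrac12d_h^2(\alpha,b)\bigr)^n\le e^{-nd_h^2(\alpha,b)/2}.
$$
Summing over $\mathcal V$ gives
$$
\mathbb E_\alpha\exp\Bigl[\tfrac12\bigl\{\ell(\hat b)-\ell(\alpha)+nd_h^2(\alpha,\hat b)\bigr\}\Bigr]\le|\mathcal V|.
$$
By Jensen's inequality, $n\,\mathbb E_\alpha d_h^2(\alpha,\hat b)\le2m\log(5n)+10m$. The hypothesis and a second application of Jensen's inequality give $\mathbb E_\alpha d(\hat b,\alpha)\le C(\delta_n/\eta)^{1/j}$. Finally, $d(\hat b,\hat\alpha^{\rm MLE})\le1/n$, and this term is absorbed into the constant. ∎

## C Technical lemmas for Section 4

In this appendix, $d=d(\cdot,o)$, and $\varepsilon_K$ is computed at $\alpha=o$.

### C.1 The noncompact space

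**Lemma C.1.** *On $\mathcal S_m$, with $m\ge9$ and $0<\beta\le m$, the field $K=\partial_y$ satisfies*
$$
\varepsilon_K^2\le Cm^3e^{-(m-3)/\beta}.
$$

*Proof.* Put $a=m-2\ge7$. Let $\mathbb H$ be the hyperbolic space of dimension $a+1$ with coordinates $(t,z)$, and let $r$ be the distance from its origin. Write $Z_{\mathbb H}$ and $\mathbb E_{\mathbb H}$ for the Gaussian normalizing constant and expectation on $\mathbb H$. Lemma B.2 gives $\mathbb E_{\mathbb H}r^3\le L^3$. On $\mathcal S_m$, we have $|K|=e^t$ and $d\mathrm{vol}=e^t\,dy\,d\mathrm{vol}_{\mathbb H}$.

The projections onto $\mathbb H$ and onto the $(t,y)$ plane are 1-Lipschitz. The second projection gives $\cosh d\ge\cosh t+e^ty^2/2$. A path that first moves within $\mathbb H$ and then along $\partial_y$ bounds $d$ from above. Thus
$$
r\le d\le r+e^t|y|,\qquad|y|\le e^{(d-t)/2}.\tag{C.1}
$$

**The normalizing constant.** By (C.1), Jensen's inequality and the bound $\beta L^2\ge1$,
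$$
Z\ge2Z_{\mathbb H}\int_0^\infty\mathbb E_{\mathbb H}e^{-2\beta rs-\beta s^2}\,ds\ge2Z_{\mathbb H}\int_0^\infty e^{-2\beta Ls-\beta s^2}\,ds\ge\frac{cZ_{\mathbb H}}{\beta L}.\tag{C.2}
$$

**The weighted volume of a ball.** Use polar coordinates on $\mathbb H$, and let $\vartheta$ be the angle between the initial direction and $\partial_t$. Then
$$
e^{-t}=\cosh r-\sinh r\cos\vartheta\ge e^rB,\qquad\text{where}\quad B=\frac{1-\cos\vartheta}2.
$$
For a uniformly distributed direction, $B$ has the $\mathrm{Beta}(a/2,a/2)$ distribution. Hence
$$
\mathbb EB^{-5/2}\le\mathbb EB^{-3}=\frac{8(a-1)(a-3)}{(a-4)(a-6)}\le64.
$$
Let $\Omega$ be the volume of the unit $a$-sphere. Integrating in $y$ and using (C.1), we obtain
$$
\begin{aligned}
U(\ell):=\int_{d\le\ell}e^{2t}\,d\mathrm{vol}
&\le2e^{\ell/2}\int_{r\le\ell}e^{5t/2}\,d\mathrm{vol}_{\mathbb H}\\
&\le128\,\Omega\,e^{\ell/2}\int_0^\ell e^{-5r/2}\sinh^ar\,dr\\
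&\le\frac{C\Omega}m\,e^{-2\ell}\sinh^a\ell.
\end{aligned}
$$
The last step holds because the integrand has logarithmic derivative at least $a-5/2$.

**The weighted Gaussian integral.** We have $d^2e^{-\beta d^2}\le\int_d^\infty2\beta\ell^3e^{-\beta\ell^2}d\ell$. By Tonelli's theorem,
$$
\int d^2e^{2t}e^{-\beta d^2}\,d\mathrm{vol}\le\int_0^\infty2\beta\ell^3e^{-\beta\ell^2}U(\ell)\,d\ell\le\frac{C\beta\Omega}m\int_0^\infty\ell^3e^{-2\ell-\beta\ell^2}\sinh^a\ell\,d\ell.
$$
Substitute $r=\ell+1/\beta$. Then $-2\ell-\beta\ell^2=1/\beta-\beta r^2$ and $\sinh\ell\le e^{-1/\beta}\sinh r$. The right side is therefore at most
$$
\frac{C\beta}m\,e^{-(a-1)/\beta}\,Z_{\mathbb H}\,\mathbb E_{\mathbb H}r^3.
$$
Together with (C.2), this gives $\varepsilon_K^2\le Cm^{-1}(\beta L)^4e^{-(m-3)/\beta}$. The lemma follows because $\beta L\le3m$. ∎

### C.2 The periodic space

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^N$, and let $|\mathbb B|$ be its volume. Let $S_+$ be the positive part of $S=(A+A^\top)/2$, and put $\lambda=\operatorname{tr}S_+$.

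**Lemma C.2.** *Suppose $\operatorname{tr}A=0$. On $\mathcal M_A$, for all $\ell\ge1$ and $\tau>0$,*
$$
\mathrm{vol}\{d\le\ell,\ |t|\le\tau\}\le2\tau(\ell+2)\,\ell^N|\mathbb B|\exp\Bigl\{\lambda\Bigl(\frac{\ell+\tau}2+1\Bigr)\Bigr\}.
$$

*Proof.* Consider a path of length at most $\ell$ from $o$ to a point $(t,w)$ with $|t|\le\tau$. If the heights along the path fill an interval of length $H$, then $2H-|t|\le\ell$. The heights therefore lie in $[j,j+H_0]$ for some integer $j\in[-\ell-1,0]$, where $H_0=(\ell+\tau)/2+1$.

Fix such a $j$. For $s\ge j$, define
$$
V(s)=e^{sA}e^{sA^\top},\qquad W(s)=V(j)+2\int_j^se^{uA}S_+e^{uA^\top}du.
$$
Since $V'(s)=2e^{sA}Se^{sA^\top}$, we have $W(s)\succeq V(s)$. The matrix $W(s)$ is nondecreasing in $s$, and
$$
(\log\det W)'=\operatorname{tr}(W^{-1}W')\le\operatorname{tr}(V^{-1}W')=2\lambda.
$$
Because $\det W(j)=1$, the ellipsoid $E_j=W(j+H_0)^{1/2}\mathbb B$ has volume at most $|\mathbb B|e^{\lambda H_0}$. It contains $e^{sA}\mathbb B$ for every $s\in[j,j+H_0]$.

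If the path has unit speed, then $\dot w\in E_j$ at all times, and so $w\in\ell E_j$. We sum over $j$ and integrate over $t$. ∎

**Lemma C.3.** *Let $A$, $T$ and $K$ be as in the proof of Theorem 4.3. There is $c>0$, depending only on $\beta$, such that $\varepsilon_K\le e^{-cp}$ on $\mathcal M_{A,T}$ for all sufficiently large $p$.*

*Proof.* All implied constants may depend on $\beta$. The symmetric part of $A_0$ has eigenvalues $\pm3\omega/4$. Thus $S$ has eigenvalues $\pm\frac34\omega(2j-1)$ for $1\le j\le p$, and $\lambda=\frac34\omega p^2$. Put
$$
\ell_*=\frac\lambda{2\beta},\qquad\theta_*=\omega\ell_*=\frac3{128}\min\{1,\beta^{-1}\}\frac{p^2}{k^2}.
$$
Both $\lambda$ and $\ell_*$ are of order $p$. The angle $\theta_*$ is at most $3/128$ and is bounded away from zero. Also, $\log|\mathbb B|=O(p\log p)$.

**The normalizing constant.** Let $\sigma(t)\ge1$ be the larger singular value of $e^{tA_0}$. This matrix has determinant one, and its Frobenius norm gives $\sigma-\sigma^{-1}=\frac32|\sin\omega t|$. For $0\le\omega t\le0.1$, it follows that
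$$
\log\sigma(t)=\operatorname{arsinh}\bigl(\tfrac34\sin\omega t\bigr)\ge0.99\cdot\tfrac34\omega t.
$$
The singular values of $e^{tA}$ are $\sigma^{\pm(2j-1)}$ for $1\le j\le p$. The set $\mathbb B+e^{tA}\mathbb B$ contains $(I+V(t)^{1/2})\mathbb B$, where $V(t)=e^{tA}e^{tA^\top}$. Its volume is therefore at least
$$
|\mathbb B|\,\sigma(t)^{p^2}\ge|\mathbb B|\,e^{0.99\lambda t}.
$$
Every point $(t,w)$ with $w\in\mathbb B+e^{tA}\mathbb B$ is within distance $t+2$ of $o$. Indeed, it is reached by one horizontal step at height zero, a vertical segment, and one horizontal step at height $t$. Integrating over $t\in[\ell_*,\ell_*+1]$ and using $\lambda=2\beta\ell_*$, we find
$$
\log Z\ge0.98\,\beta\ell_*^2-O(p\log p).\tag{C.3}
$$

**The weighted Gaussian integral.** Every point of $\mathcal M_{A,T}$ has a lift to $\mathcal M_A$ at the same distance from $o$. We divide the points into three sets according to such a lift. Recall from (4.4) that $|K|\le1$ everywhere.

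- **Case 1: $d>3\ell_*$.** Apply Lemma C.2 with $\tau=\ell$ to the shells $\ell-1<d\le\ell$, for integers $\ell>3\ell_*$. For these $\ell$, we have $\lambda\ell-\beta\ell^2\le-\beta\ell^2/3$. The integral of $d^2e^{-\beta d^2}$ over this set is at most
$$
\sum_{\ell>3\ell_*}\exp\bigl\{-\beta\ell^2/3+O(p\log\ell+\ell)\bigr\},
$$
which is at most one for large $p$.

- **Case 2: $d\le3\ell_*$ and $|t|\le\ell_*/4$.** Apply Lemma C.2 with $\tau=\ell_*/4$ to the $O(p)$ shells that meet this set. For every $\ell$,
$$
\frac{\lambda\ell}2-\beta\ell^2+\frac{\lambda\ell_*}8\le\frac{\beta\ell_*^2}2.
$$
The integral of $d^2e^{-\beta d^2}$ over this set is thus at most $\exp\{\beta\ell_*^2/2+O(p\log p)\}$.

- **Case 3: $d\le3\ell_*$ and $|t|>\ell_*/4$.** Here $\theta_*/4\le|\omega t|\le3\theta_*$. By (4.4),
$$
d^2|K|^2\le9\ell_*^2\bigl(1-\tfrac34\sin^2(\theta_*/4)\bigr)^k\le e^{-c'p}
$$
for some $c'>0$ and all large $p$.

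After division by $Z$, inequality (C.3) shows that the first two cases contribute at most $e^{-c''p^2}$ to $\mathbb E_o[d^2|K|^2]$, for some $c''>0$. The third case contributes at most $e^{-c'p}$. This proves the lemma. ∎
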